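# Learning Bounded Single-Occurrence Regular Expressions with Counting from Linearly Many Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** ECsores and RCsores are single-occurrence regular expressions with nested counting, introduced for inferring XML schemas by descriptive generalization. We ask how many positive examples are needed to recover such an expression. Only bounded expressions, whose upper bounds are all finite, can be descriptive of a finite sample. We give a polynomial-time algorithm that identifies every bounded ECsore with $n$ letters from any positive sample containing a characteristic set of at most $23n$ words, whatever the values and the nesting depth of the counters. The target is descriptive of every such sample, and a linear number of words is necessary. In contrast, making the target the *only* descriptive expression can require exponentially many words, even if the target has no counters. We also obtain a polynomial-time equivalence test for bounded ECsores.

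**Keywords:** Schema inference · Regular expressions · Counting · Descriptive generalization · Characteristic samples

## 1 Introduction

A content model in XML Schema is a regular expression whose subexpressions may carry minimum and maximum numbers of occurrences. When a schema is missing, these expressions have to be reconstructed from documents, which supply positive examples only. Since this is impossible for regular expressions in general [8], and also for deterministic ones [2], learning algorithms work with subclasses.

The best understood subclass is that of single-occurrence regular expressions (SOREs). A SORE with $n$ letters is determined by its single-occurrence automaton (SOA), which records first letters, last letters and adjacent pairs. Bex et al. [3] recover the SORE from this automaton, so $O(n^2)$ examples suffice. Freydenberger and Kötzing [4] compute SOREs that are *descriptive* [5], that is, inclusion-minimal among those containing the sample. To add counting, Wang and Chen introduced ECsores [15] and their subclass RCsores [16]. Their algorithm *InfRCsore* [16] learns a SORE and then counts the repetitions of its subexpressions. They evaluate it by measuring precision and recall as the sample grows.

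These measurements raise a question that, to our knowledge, has not been studied: *how many examples does it take to recover an RCsore exactly?* The results for SOREs do not answer it. The SOA of $((a|b)^{[1,2]}|c)^{[1,2]}$ is complete, so it does not even show which subexpressions are counted. Moreover, a word can have many parses, which use a counter different numbers of times.

The answer depends on how the learner chooses among descriptive expressions. Call an ECsore *bounded* if all its upper bounds are finite. These are exactly the ECsores that are descriptive of some finite sample (Corollary 1). Our contributions are the following.

- We identify every bounded ECsore, and hence every bounded RCsore, in polynomial time from a characteristic sample of at most $23n$ words (Theorem 1). This number is optimal up to a constant factor. The lengths of the words are polynomially related to those in any sample that uses all letters of the target and of which the target is descriptive (Corollary 3).
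- We decide equivalence of bounded ECsores in polynomial time, with counters written in binary (Corollary 2). A polynomial test was known when only single letters are counted [7], while the problem is EXPSPACE-complete for arbitrary expressions with counting [6].
- We show that attaching counters to a SORE computed from the SOA can fail even when the sample is the whole target language (Proposition 1). This contradicts the descriptivity guarantee stated for *InfRCsore*.
- We show that making *every* descriptive learner return the target can take all words of an exponentially large language. For bounded targets with $n\ge3$ letters and words of length at most $\ell$, the worst case is $\ell^{\Theta(n)}$ words when $\ell\ge(18n)^2$ (Theorem 2).

Our algorithm recursively splits the sample along the components of a graph on the letters. This general scheme appears in *Soa2Sore* [4], in process discovery [11] and in series-parallel decomposition [13]. The new ingredients are graphs that count alternations of two letters, which locate the borders between iterations, and a sample whose words serve all nesting levels at once. Characteristic samples are due to de la Higuera [9]; we use their version for positive data [2,12].

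Section 2 gives the definitions and a normal form. Section 3 presents the algorithm and proves it correct. Section 4 contains the lower bounds, and Sect. 5 concludes.

## 2 Preliminaries

### 2.1 ECsore and RCsore

Expressions are built from the letters of a finite alphabet $\Sigma$ by disjunction $r|s$, concatenation $rs$, option $r?$ and counting $r^{[p,q]}$, where $1\le p\le q$, $p$ is finite and $2\le q\le+\infty$. We have $\mathcal L(r?)=\mathcal L(r)\cup\{\varepsilon\}$ and $\mathcal L(r^{[p,q]})=\bigcup_{p\le j\le q}\mathcal L(r)^j$. The empty word is introduced only through the option operator. An expression is *nullable* if it accepts $\varepsilon$. A *sample* is a finite set of words containing a non-empty word. We write $[k]=\{1,\dots,k\}$.

**Definition 1 (ECsore [15], RCsore [16]).** An *ECsore* is an expression in which no letter occurs twice and no subexpression has the form $(r^{[p,q]})^{[p',q']}$, $(r?)^{[p,q]}$ or $(r?)?$. It is an *RCsore* if, in addition, it has no subexpression $(r_1r_2r_3)^{[p,q]}$ where $r_1,r_3$ are nullable and $r_2$ is $e?$ or $e^{[p',q']}$ for a non-nullable $e$.

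An ECsore is bounded if and only if its language is finite. Below, $\mathcal D$ denotes either the class of ECsores or the class of RCsores over $\Sigma$.

### 2.2 Descriptivity and Characteristic Samples

**Definition 2 (Descriptivity [4]).** An expression $r\in\mathcal D$ is *$\mathcal D$-descriptive* of $S$ if $S\subseteq\mathcal L(r)$ and no $r'\in\mathcal D$ satisfies $S\subseteq\mathcal L(r')\subsetneq\mathcal L(r)$.

**Definition 3.** A sample $C\subseteq\mathcal L(r)$ is *characteristic* for $r$ and a given algorithm if the algorithm returns an expression equivalent to $r$ on every sample $S$ with $C\subseteq S\subseteq\mathcal L(r)$. It *forces* $r$ in $\mathcal D$ if every $\mathcal D$-descriptive expression of $C$ is equivalent to $r$.

### 2.3 Normal Trees

We describe the non-empty words of a bounded ECsore by a tree.

**Definition 4 (Normal tree).** A *normal tree* $T$ has distinct letters at its leaves. Their set is $\Sigma_T$, and the language of $T$ is $M(T)$. There are four kinds of tree.

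1. A *letter* $a$ has the language $\{a\}$.
2. A *choice* has $k\ge2$ unordered *branches*, none of which is a choice. Its language is the union of theirs.
3. A *sequence* has $k\ge2$ *factors* $T_1,\dots,T_k$, none of which is a sequence, and intervals $I_1,\dots,I_k\subseteq[k]$. Any two intervals are nested or disjoint, $j\in I_j$, and $i\in I_j$ implies $I_i\subseteq I_j$. A set $P\subseteq[k]$ is *closed* if $I_j\cap P=\varnothing$ for all $j\notin P$. The language consists of the words $\prod_{j\in P}u_j$, in increasing order of $j$, where $P$ is non-empty and closed and $u_j\in M(T_j)$.
4. A *loop* $T_0^{[p,q]}$ has a *body* $T_0$ that is not a loop, with $1\le p\le q$ and $2\le q<\infty$. Its language is $\bigcup_{p\le j\le q}M(T_0)^j$. The words of $M(T_0)$ are its *blocks*.

We identify a node with its subtree. A tree that is not a choice counts as its own only branch.

Let $\rho(T)$ be the expression obtained by writing choices as disjunctions, loops as counters and sequences as concatenations, with one option around each distinct interval $I_j\ne[k]$. Both $\rho(T)$ and $\rho(T)?$ are ECsores.

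**Lemma 1.** *From a bounded ECsore $r$ one can compute in polynomial time a normal tree $T_r$ with*
$$M(T_r)=\mathcal L(r)\setminus\{\varepsilon\}\subseteq\mathcal L(\rho(T_r))\subseteq\mathcal L(r).$$
*The loops of $T_r$ correspond to the counted subexpressions of $r$, with the same letters and upper bounds.*

*Proof.* We use induction on $r$. A letter is its own tree, and $T_{s?}=T_s$. The tree of $s|s'$ is the choice of all branches of $T_s$ and $T_{s'}$.

For $r=s^{[m,q]}$, the expression $s$ is a letter, a disjunction or a concatenation, so $T_s$ is not a loop. Take $T_s^{[p,q]}$, with $p=1$ if $s$ is nullable and $p=m$ otherwise. In all these cases the claims follow directly.

A concatenation $r$ is built by concatenations and options from subexpressions $s_1,\dots,s_k$, each a letter, a disjunction or a counted expression. Put an option on each nullable $s_j$, which does not change the language. Let $I_j$ be the index set of the smallest optional subexpression containing $s_j$, or $[k]$ if there is none. Take the sequence of the $T_{s_j}$ with these intervals.

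A word of $r$ is obtained by skipping some optional subexpressions and taking a non-empty word from every remaining $s_j$. If $j$ is skipped, so is all of $I_j$. Conversely, a non-empty closed set $P$ is obtained by skipping $I_j$ for each $j\notin P$. This proves the equality. The same argument applied to $\rho(T_r)$ proves the first inclusion. The second holds because $\rho(T_r)$ arises by removing options and replacing each $s_j$ by an expression for a sublanguage. ∎

### 2.4 Alternation Graphs

We say that a word *contains* $u$ if $u$ is a subsequence of it, not necessarily contiguous.

**Definition 5 (Alternation graph).** For $t\ge1$, the directed graph $D_t(S)$ has the letters of $S$ as vertices. It has an edge $(a,b)$, for $a\ne b$, if some word of $S$ contains $(ab)^t$.

If $(a,b)$ is an edge of $D_{t+1}(S)$, then both $(a,b)$ and $(b,a)$ are edges of $D_t(S)$. The *observed height* of a letter is the largest number of strong components on a path of $D_1(S)$ ending in that letter.

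We need corresponding notions for a normal tree $F$. For $a\ne b$, write $a\to_F b$ if some word of $M(F)$ contains $ab$. The *units* of $F$ are its maximal loops and its letters outside all loops. Distinct letters of one unit are related in both directions. For letters of different units, $a\to_F b$ holds exactly when their lowest common ancestor is a sequence and $a$ lies in the earlier factor.

The *height* $h_F(a)$ is the largest number of units in a $\to_F$-chain ending in the unit of $a$, and $H(F)=\max_a h_F(a)$. Heights are $1$ in a letter or a loop, and a choice inherits them from its branches. In a sequence,
$$h_F(a)=H(T_1)+\dots+H(T_{i-1})+h_{T_i}(a)\qquad(a\in\Sigma_{T_i}).$$

## 3 Inference of Bounded ECsores

The learner reconstructs the normal tree from the root down. The graph $D_1$ determines the kind of the root. For a loop, the first graph $D_t$ that is not strongly connected shows where to cut words into blocks.

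**Algorithm 1.** *InfBounded*
**Input:** a sample $S$. **Output:** a bounded ECsore containing $S$.

1. Let $T=\textit{InfTree}(S\setminus\{\varepsilon\})$.
2. Let $r=\rho(T)?$ if $\varepsilon\in S$, and $r=\rho(T)$ otherwise.
3. If no call failed, $T$ is a normal tree and $S\subseteq\mathcal L(r)$, return $r$.
4. Otherwise return $((a_1|\cdots|a_n)^{[1,\ell+1]})?$, where $a_1,\dots,a_n$ are the letters of $S$ and $\ell$ is its largest word length.

To split a sequence we use the following test. Let $A_t$ be the set of letters of observed height at most $t$. We call $t$ a *boundary* if there are letters $x$ and $y$, of observed heights $t$ and $t+1$, such that $D_1(S)$ has the edges $(a,y)$ for all $a\in A_t$ and $(x,b)$ for all $b\notin A_t$. Let $\mu(S)$ be the length of a shortest word of $S$.

**Algorithm 2.** *InfTree*
**Input:** a sample $S$ of non-empty words. **Output:** a tree, or failure.

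1. If $S$ uses only one letter $a$, return $a$ when $S=\{a\}$. Otherwise return $a^{[\mu(S),q]}$, where $q$ is the largest word length.
2. If $D_1(S)$ is not weakly connected, divide the words among its weak components. Return the choice of the recursive results.
3. If $D_1(S)$ is not strongly connected, compute the boundaries, and fail if there is none. They divide the letters, by increasing height, into $\Sigma_1,\dots,\Sigma_k$. Let $S_i$ be the set of non-empty projections of the words onto $\Sigma_i$. Return the sequence of the trees $\textit{InfTree}(S_i)$ with
$$I_j=\{i:\text{every word of }S\text{ that meets }\Sigma_i\text{ also meets }\Sigma_j\}.$$
4. Otherwise let $(S_0,q)=\textit{Cut}(S)$, and fail if $D_1(S_0)$ is strongly connected. Return $\textit{InfTree}(S_0)^{[p,q]}$ with $p=\mu(S)/\mu(S_0)$.

**Algorithm 3.** *Cut*
**Input:** a sample $S$ with at least two letters. **Output:** a sample $S_0$ and a number $q$.

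1. Find the least $t$ such that $D_t(S)$ is not strongly connected.
2. If $D_t(S)$ is not weakly connected, cut each word between adjacent letters of different weak components.
3. Otherwise let $A$ be the union of the strong components without incoming edges. Cut each word wherever a letter outside $A$ is directly followed by a letter of $A$.
4. Return the largest number $q$ of pieces in a word, and the set $S_0$ of pieces of the words that have $q$ pieces.

*Example 1.* Let $S=\{abab,abc,bac,ca,a\}$. The graph $D_1(S)$ is strongly connected, and the only edge of $D_2(S)$ is $(a,b)$. Thus $q=2$ and $S_0=\{ab,ba,a,c\}$. The recursion separates $c$ and finds another loop on $\{ab,ba,a\}$. The result is $((a|b)^{[1,2]}|c)^{[1,2]}$.

*Example 2.* The schema $(a^{[10,20]}|b^{[30,40]})^{[3,5]}$ from [16, Table 2] is recovered from the two words $a^{10}b^{30}a^{20}b^{40}a^{10}$ and $a^{30}$.

### 3.1 Constructing the Characteristic Sample

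Fix a bounded ECsore $r$ with $n$ letters. Let $B$ be its largest upper bound, with $B=2$ if it has no counter. Let $\tau$ be the maximum, over its subexpressions, of the length of a shortest non-empty word. This is the analogue of the thickness of a grammar [14]. All nodes below are nodes of $T_r$. For each loop, fix a shortest block $s$.

**Padding words.** We first provide short words that show given letters.

**Lemma 2.** *For each node $F$ there are words of $M(F)$, all of length $O(n\tau)$, as follows:*

- *$v(F)$ meets $H(F)$ units and ends with a letter of height $H(F)$;*
- *$x_F(a)$ contains $a$, for each $a\in\Sigma_F$;*
- *$x_F(a,b)$ contains $ab$, whenever $a\to_F b$.*

*Each begins with a letter of height $1$. If $F$ is a sequence, each ends with a letter of height greater than $1$.*

*Proof.* Put $v(a)=a$ for a letter and $v(F)=s^p$ for a loop. For a choice use a branch of largest height, and for a sequence put $v(F)=v(T_1)\cdots v(T_k)$. Then $|v(F)|\le|\Sigma_F|\tau$.

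We extend a word $u$ of a child to its parent as follows. In a choice, keep it. In a sequence, substitute it for the corresponding factor of $v(F)$. In a loop, take $us^{p-1}$. Starting from the leaf $a$, this defines $x_F(a)$.

It also defines $x_F(a,b)$ if $a\to b$ holds in a child of $F$. If it holds in no child, there are two cases. Either $F$ is a sequence with $a$ in $T_i$ and $b$ in $T_j$, $i<j$, and we substitute both $x_{T_i}(a)$ and $x_{T_j}(b)$ in $v(F)$. Or $F$ is a loop, and we take $x_{T_0}(a)x_{T_0}(b)s^{\max(p-2,0)}$.

The claims about heights follow by induction. Along a path from a leaf, sequences add words $v(G)$ of disjoint subtrees $G$, and each of at most $n$ loops adds at most $\tau$ letters. Each word uses at most two such paths. ∎

**Pairs.** For each loop $T$ whose body $T_0$ has at least two letters, choose pairs of letters in the following way. Heights and units refer to $T_0$.

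- (P1) For each branch of $T_0$ that is a sequence, fix a letter $y$ of its last factor, and take one letter $x$ from each of its units. If $x$ has height $1$, choose $(x,y)$. Otherwise choose $(a,x)$, where $a$ is the first letter of $x_{T_0}(x)$.
- (P2) If $T_0$ is a choice of $k$ branches, take a letter $z_i$ from the $i$th branch and choose $(z_i,z_{i+1})$ for $i<k$.

Let $\Pi$ consist of all chosen pairs, over all loops, and their reversals.

Every pair in (P1) satisfies $\to_{T_0}$. These pairs connect the units of each branch, and they enter every unit of height greater than $1$ from another unit. Together with (P2) they connect all units of $T_0$. By induction on loops we obtain:

> (∗) For every loop $X$, the pairs of $\Pi$ within $\Sigma_X$ form a connected graph on $\Sigma_X$.

**Seeds.** A *seed* is a word of $M(F)$ placed at a node $F$. We use the following seeds.

- (S1) At each leaf $a$, the word $a$.
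- (S2) At each sequence, the word $\prod_{i\notin I_j}v(T_i)$ for each $j$ with $I_j\ne[k]$. The complement of $I_j$ is closed by Definition 4.
- (S3) For each loop, the word $s$ at its body and the word $s^p$ at the loop.
- (S4) For each $(a,b)\in\Pi$, one seed at the lowest loop containing both letters, and one at the second lowest if it exists. At such a loop $T_0^{[p,q]}$, the seed is $x_{T_0}(a,b)^q$ if $a\to_{T_0}b$. Otherwise it is the alternating product $x_{T_0}(a)x_{T_0}(b)x_{T_0}(a)\cdots$ of $q$ blocks. These seeds carry the *tag* $(a,b)$.

**Lifting.** Each seed is lifted to the root, one level at a time, and keeps its tag. A word $u$ at a node $F$ is lifted to the parent $G$ as follows.

- If $G$ is a choice, keep $u$.
- If $G$ is a sequence, substitute $u$ for the factor $v(F)$ of $v(G)$.
- If $G=F^{[p,q]}$ and $F$ is a letter, take $u^q$.
- If $G=F^{[p,q]}$ and $F$ is a choice, let $E$ be the branch of $u$ and $E'$ another branch. Take the product $u\,v(E')\,y\,v(E')\,y\cdots$ of $q$ blocks. Here $y=x_E(a,b)$ if the tag is $(a,b)$, and $y=v(E)$ if there is no tag.
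- If $G=F^{[p,q]}$ and $F$ is a sequence, take $y^{q-1}u$ if $u$ begins with a letter of height $1$ in $F$, and $uy^{q-1}$ otherwise. Here $y=x_F(a,b)$ if the tag is $(a,b)$, and $y=v(F)$ if there is no tag.

The words $y$ exist, because the letters of a tag lie in a common loop below $G$. Let $C_F\subseteq M(F)$ consist of the seeds at $F$ and the lifts to $F$ of all seeds below it. By (S1), every letter of $F$ occurs in $C_F$. Let $C(r)$ be $C_{T_r}$, with $\varepsilon$ added if $r$ is nullable.

**Lemma 3.** *$C(r)$ has at most $23n$ words, each of length $O(n^2B\tau)$.*

*Proof.* Choices and sequences have at most $2n-2$ children in total, and there are at most $2n-1$ loops. So (S1), (S2) and (S3) give at most $n$, $2n-2$ and $4n-2$ seeds.

A loop contributes at most two chosen pairs per unit of its body. When the body has at least two letters, each unit is a child of a choice or a sequence, and it is counted for only one loop. Thus $|\Pi|\le 8(n-1)$, and (S4) gives at most $16(n-1)$ seeds. With $\varepsilon$, the total is below $23n$.

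A seed has length $O(nB\tau)$. During lifting, sequences add at most $n\tau$ letters in total, and each of at most $n$ loops adds $O(nB\tau)$ letters. ∎

### 3.2 Recovering a Loop

**Lemma 4.** *Let $T=T_0^{[p,q]}$ have at least two letters, and let $C_T\subseteq S\subseteq M(T)$. Then $D_1(S)$ is strongly connected, and Cut$(S)$ returns $q$ and a sample $S_0$ with $C_{T_0}\subseteq S_0\subseteq M(T_0)$.*

*Proof.* Put $t_0=\lfloor q/2\rfloor$ if $T_0$ is a choice, and $t_0=q-1$ if it is a sequence. In both cases $1\le t_0<q$. Write $D_t$ for $D_t(S)$.

*Step 1: every $(a,b)\in\Pi$ with $a\to_{T_0}b$ is an edge of $D_{t_0+1}$.*

If $T$ is one of the two lowest loops containing $a$ and $b$, its seed for this pair contains $(ab)^q$.

Otherwise consider the seed at the second lowest such loop. The body of that loop includes the lowest one, so $a\to b$ holds in it, and the seed contains $(ab)^2$. So does its lift to $T_0$. The lift to $T$ adds further blocks containing $ab$. There are $q-1$ of them for a sequence and $\lceil q/2\rceil-1$ for a choice. In both cases the resulting word contains $(ab)^{t_0+1}$.

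*Step 2: $D_{t_0}$ is strongly connected.*

By Step 1, (∗) and the symmetry of $\Pi$, each unit of $T_0$ is strongly connected in $D_{t_0+1}$. By Step 1 and (P1), each branch of $T_0$ is weakly connected in $D_{t_0+1}$. Hence each branch is strongly connected in $D_{t_0}$.

This settles the case of a sequence. For a choice, the seeds at $T$ for the pairs in (P2) and their reversals join consecutive branches in both directions in $D_{\lfloor q/2\rfloor}$. It follows that $D_1,\dots,D_{t_0}$ are all strongly connected.

*Step 3: Cut uses $t=t_0+1$ and never cuts inside a block.*

Suppose that $T_0$ is a choice and that $a,b$ lie in different branches. In an occurrence of $(ab)^t$, consecutive letters lie in different blocks, so $2t\le q$. The weak components of $D_{t_0+1}$ are therefore exactly the branches. Each block lies in one branch and is not cut.

Suppose that $T_0$ is a sequence and that $a\to_{T_0}b$ fails. In an occurrence of $(ab)^t$, each of the $t$ copies of $ab$ crosses a border between blocks, so $t\le q-1$. All edges of $D_q=D_{t_0+1}$ therefore satisfy $\to_{T_0}$. By Step 2, $D_q$ is weakly connected and its strong components are the units, of which there are at least two. By (P1), those without incoming edges are exactly the units of height $1$. Thus $A$ is the set of letters of height $1$. In a block, no letter outside $A$ precedes a letter of $A$, so the block is not cut.

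*Step 4: the words with $q$ pieces give the required sample.*

By Step 3, a word of $S$ has at most $q$ pieces. If it has exactly $q$, its pieces are blocks. It remains to show that the lift of each $u\in C_{T_0}$ is cut at all $q-1$ borders.

For a choice, adjacent blocks of the lift lie in different branches. For a sequence, $y$ begins in $A$ and ends outside $A$ by Lemma 2. If $u$ begins in $A$, every border of $y^{q-1}u$ is cut. Otherwise $u$ has no letter of $A$ at all, and every border of $uy^{q-1}$ is cut. ∎

### 3.3 Recovering the Whole Tree

**Lemma 5.** *Let $F$ be a node and $C_F\subseteq S\subseteq M(F)$. Then:*

1. *the weak components of $D_1(S)$ are the branches of $F$, its strong components are the units of $F$, and the observed heights equal $h_F$;*
2. *InfTree$(S)=F$.*

*Proof.* We use induction on $F$.

*One letter.* The first claim is trivial. If $F=a$, then $S=\{a\}$. If $F=a^{[p,q]}$, then $S$ contains $a^p$ and $a^q$. Line 1 returns $F$.

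*Choice.* The words of $S$ in a branch $E$ form a set between $C_E$ and $M(E)$. The graph $D_1(S)$ is the disjoint union of the graphs of these sets. Each is weakly connected by induction, since $E$ is not a choice. Both claims follow.

*Loop with at least two letters.* Lemma 4 gives the first claim and shows that line 4 obtains $q$ and a set $S_0$ between $C_{T_0}$ and $M(T_0)$. By induction, $D_1(S_0)$ has at least two strong components and the recursive call returns $T_0$. By (S3), $\mu(S_0)=|s|$ and $\mu(S)=p|s|$. So the lower bound is also correct.

*Sequence.* Put $\Sigma_i=\Sigma_{T_i}$, $v_i=v(T_i)$ and $t_i=H(T_1)+\dots+H(T_i)$, with $t_0=0$. The set $S_i$ of non-empty projections onto $\Sigma_i$ lies between $C_{T_i}$ and $M(T_i)$.

The graph $D_1(S)$ induces $D_1(S_i)$ on $\Sigma_i$, and its other edges lead from earlier to later factors. Hence its strong components are the units. Every letter of $\Sigma_i$ occurs in the part $u$ of some word
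$$v_1\cdots v_{i-1}\,u\,v_{i+1}\cdots v_k\in S.\tag{1}$$
Since $k\ge2$, the graph is weakly connected. By (1), any path in $D_1(S_i)$ can also be preceded by a path through $t_{i-1}$ units. So observed heights are at least the true heights. They are not larger, because all edges satisfy $\to_F$. This proves the first claim.

We next show that the boundaries are exactly $t_1,\dots,t_{k-1}$. For $t_i$, take the last letter $x$ of $v_i$ and the first letter $y$ of $v_{i+1}$. The words (1) supply all required edges.

Conversely, suppose that $x,y$ witness a boundary $t$ with $t_{i-1}<t<t_i$. Then $x,y\in\Sigma_i$ and $H(T_i)\ge2$. Since $T_i$ is not a sequence, it must be a choice. The edge $(x,y)$ places $x$ and $y$ in the same branch. A letter $z$ of another branch occurs in no word together with $x$ or $y$. But a boundary requires one of the edges $(z,y)$ and $(x,z)$, a contradiction.

Line 3 therefore finds the sets $\Sigma_i$ and, by induction, the factors. It also finds the intervals. If $i\in I_j$, every closed set containing $i$ contains $j$. If $i\notin I_j$, the seed (S2) for $j$ meets $\Sigma_i$ and misses $\Sigma_j$. ∎

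### 3.4 Generating the ECsore

**Theorem 1.** *InfBounded runs in time polynomial in the total length of its input $S$ and returns a bounded ECsore containing $S$. For every bounded ECsore $r$ with $n$ letters, $C(r)$ is a characteristic sample. It has at most $23n$ words, each of length $O(n^2B\tau)$.*

*Proof.* Lines 2 and 3 of *InfTree* properly partition the alphabet, and line 4 is never executed in two consecutive nested calls. So there are polynomially many calls. No call increases the total length of the sample, and each takes polynomial time. The final test is polynomial because membership for expressions with counting is decidable in polynomial time [10]. The output contains $S$ by construction.

Let $C(r)\subseteq S\subseteq\mathcal L(r)$. By Lemma 5, *InfTree* returns $T_r$. By Lemma 1, $\rho(T_r)$ accepts all non-empty words of $r$ and no word outside $\mathcal L(r)$. Finally, $\varepsilon\in S$ exactly when $r$ is nullable. The size bounds are those of Lemma 3. ∎

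The next corollary uses the usual passage from characteristic samples to tell-tale sets [1,12].

**Corollary 1.** *An expression $r\in\mathcal D$ is $\mathcal D$-descriptive of some finite sample if and only if it is bounded. In that case it is descriptive of every $S$ with $C(r)\subseteq S\subseteq\mathcal L(r)$.*

*Proof.* If $r$ is not bounded, replacing each $+\infty$ by a sufficiently large number gives a smaller language that still contains the sample.

Let $r$ be bounded and $C(r)\subseteq\mathcal L(r')\subseteq\mathcal L(r)$. Then $r'$ is bounded too. On the sample $\mathcal L(r')$, the output of *InfBounded* is equivalent to both $r$ and $r'$. ∎

There is consequently a learner, not claimed to be efficient, that is always ECsore-descriptive and has the same characteristic samples. It searches exhaustively for a minimal language between $S$ and the finite language returned by *InfBounded*. No descriptive learner manages with fewer than $n$ words for all targets, since $a_1|\cdots|a_n$ is descriptive only of its whole language.

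**Corollary 2.** *Two bounded ECsores are equivalent if and only if they have the same normal tree and agree on $\varepsilon$. This is decidable in polynomial time with counters written in binary.*

*Proof.* Lemma 5 gives $T_r=\textit{InfTree}(\mathcal L(r)\setminus\{\varepsilon\})$, so the tree depends only on the language. The converse and the time bound follow from Lemma 1. ∎

Words must be long when counters are large. Ours are at most polynomially longer than descriptivity itself requires.

**Corollary 3.** *Suppose that $r$ is $\mathcal D$-descriptive of a sample $S$ that uses every letter of $r$ and whose words have length at most $\ell$. Then the words of $C(r)$ have length $O(n^2\ell^2)$.*

*Proof.* Every subexpression matches a non-empty part of some word of $S$, so $\tau\le\ell$.

Suppose that a loop of $T_r$ has bounds $[p,q]$ with $q>\max(2,\ell)$. Then $p\le\tau\le q-1$. Replace the corresponding counter of $r$ by $[p,q-1]$. The result is in $\mathcal D$, and it contains $S$ because no word of $S$ needs more than $\ell$ non-empty iterations. Its language is included in $\mathcal L(r)$, and properly so by Corollary 2. This contradicts descriptivity. Hence $B\le\max(2,\ell)$, and Lemma 3 applies. ∎

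## 4 Limits of Descriptive Generalization

### 4.1 Attaching Counters to a SORE

**Proposition 1.** *Consider an algorithm that computes a SORE from the SOA of the sample alone, and returns an expression of $\mathcal D$ whose counted subexpressions each have the letter set of a subexpression of that SORE. Its output is not $\mathcal D$-descriptive on at least two of the three samples*
$$\mathcal L\big(((a|b)^{[1,2]}|c)^{[1,2]}\big),\quad \mathcal L\big(((b|c)^{[1,2]}|a)^{[1,2]}\big),\quad \mathcal L\big(((a|c)^{[1,2]}|b)^{[1,2]}\big).$$

*Proof.* Each sample contains all words of length one and two over $\{a,b,c\}$, and none contains $\varepsilon$. So all three yield the same SOA and the same SORE.

Each sample is an RCsore language, so a descriptive output must define it exactly. By Corollary 2, the outputs need counted subexpressions with letter sets $\{a,b\}$, $\{b,c\}$ and $\{a,c\}$, respectively. The letter sets of the subexpressions of one SORE are nested or disjoint, so at most one of these sets occurs. ∎

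As described in [16, Sect. 3], *InfRCsore* is such an algorithm: its counters belong to the iterated subexpressions of $\textit{InfSore}(\mathit{SOA}(S))$. The descriptivity claim in [16, Theorem 3] therefore cannot hold for all samples. Our proofs use only the definitions of that paper.

### 4.2 Forcing the Target

Among SOREs, the $O(n^2)$ words that determine the SOA force the target, since every SORE containing them contains the target language [3,4]. Counting destroys this property. We construct expressions that miss exactly one word of the target, as Bex et al. do for expressions with repeated letters [2, Theorem 3.2]. Their competing languages lie inside the target and obstruct every learner. Ours are incomparable with it, so they do not conflict with Theorem 1.

**Theorem 2.** *The following hold for both ECsores and RCsores.*

1. *For $k\ge2$, the only sample that forces $c(a_1|b_1)\cdots(a_k|b_k)$ is its whole language of $2^k$ words.*
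2. *Let $|\Sigma|=n\ge3$ and $\ell\ge9n$. Let $f(n,\ell)$ be the least number such that every $r\in\mathcal D$ whose words have length at most $\ell$ is forced by at most $f(n,\ell)$ words. Then*
$$\lfloor \ell/(9n)\rfloor^{\,n-2}\le f(n,\ell)\le(n\ell)^{O(n)}.$$
*In particular, $f(n,\ell)=\ell^{\Theta(n)}$ for $\ell\ge(18n)^2$.*

*Proof.* Suppose that a bounded RCsore $r'$ accepts all of $\mathcal L(r)$ except one word $u$. If $S\subseteq\mathcal L(r)$ omits $u$, then some $\mathcal D$-descriptive expression of $S$ lies inside the finite language $\mathcal L(r')$. That expression rejects $u$. Thus $u$ belongs to every sample forcing $r$.

*Part 1.* Fix a target word $u=cu_1\cdots u_k$. Give $c$ the colour $0$, give $u_i$ the colour $i\bmod2$, and give the other letter of $\{a_i,b_i\}$ the opposite colour. Let $X$ and $Y$ be the disjunctions of the two colour classes, and put
$$r'=\big(X^{[1,k+1]}\,|\,Y^{[1,k+1]}\big)^{[1,k]}.$$
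A word of length $k+1$ is rejected exactly when its colours alternate. The only such target word is $u$.

*Part 2, lower bound.* Put $k=n-2$ and $K=\lfloor\ell/(9n)\rfloor$, and take the target
$$r=d\,c\,a_1^{[6K,9K]}\cdots a_k^{[6K,9K]}.$$
Its words have length at most $9Kk+2\le\ell$. For any $m_1,\dots,m_k\in\{2K+1,\dots,3K\}$, consider the RCsore
$$r'=\Big(\big(c\,|\,a_1^{[m_1,3m_1-2]}\,|\cdots|\,a_k^{[m_k,3m_k-2]}\big)^{[2,2]}\,\Big|\,d\Big)^{[1,k+2]}.$$
Call a word of the inner disjunction an *item*. A target word $dca_1^{y_1}\cdots a_k^{y_k}$ is accepted exactly when the part after $d$ splits into an even number of items, at most $2k+2$.

Since $2m_i\le y_i\le6m_i-4$, each run $a_i^{y_i}$ splits into two items. If $y_i<3m_i-1$, it is also a single item. If $y_i>3m_i-1$, it also splits into three. If $y_i=3m_i-1$, two is the only possibility.

If $y_i=3m_i-1$ for all $i$, the number of items must be $2k+1$, and the word is rejected. Otherwise one run can be split differently, which gives $2k$ or $2k+2$ items. Since $6K\le3m_i-1\le9K$, exactly one target word is rejected. The $K^k$ choices of $(m_1,\dots,m_k)$ give distinct words.

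*Part 2, upper bound.* Replacing every bound larger than $\ell+1$, including $+\infty$, by $\ell+1$ does not affect words of length at most $\ell$. An ECsore over $\Sigma$ has $O(n)$ operators. Hence there are only $(n\ell)^{O(n)}$ different sets $\mathcal L(r')\cap\Sigma^{\le\ell}$.

For each such set that does not contain $\mathcal L(r)$, choose a word of $\mathcal L(r)$ outside it, and add one non-empty word of $\mathcal L(r)$. Every ECsore containing the chosen words contains $\mathcal L(r)$. So every $\mathcal D$-descriptive expression of this sample is equivalent to $r$.

Finally, $\ell\ge(18n)^2$ implies $K\ge\sqrt\ell$ and $n\le\ell$, which gives the last statement. ∎

## 5 Conclusion

Every bounded ECsore can be recovered in polynomial time from a characteristic sample whose number of words is linear in its number of letters, however deeply its counters are nested. Descriptivity alone gives no comparable guarantee: a descriptive expression can be wrong after seeing all but one word of an exponentially large target. The rule for choosing among descriptive expressions therefore decides how many examples a learner needs.

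*InfBounded* is proved descriptive only on samples that contain a characteristic sample of their target, and we have not evaluated it on XML corpora. A further question is whether Theorem 1 extends to expressions with the bound $+\infty$ when the learner knows a limit on the finite bounds. By Corollary 1 and Angluin's tell-tale condition [1], some such assumption is necessary.

## References

1. Angluin, D.: Inductive inference of formal languages from positive data. Inf. Control **45**(2), 117–135 (1980)
2. Bex, G.J., Gelade, W., Neven, F., Vansummeren, S.: Learning deterministic regular expressions for the inference of schemas from XML data. ACM Trans. Web **4**(4) (2010)
3. Bex, G.J., Neven, F., Schwentick, T., Vansummeren, S.: Inference of concise regular expressions and DTDs. ACM Trans. Database Syst. **35**(2) (2010)
4. Freydenberger, D.D., Kötzing, T.: Fast learning of restricted regular expressions and DTDs. Theory Comput. Syst. **57**(4), 1114–1158 (2015)
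5. Freydenberger, D.D., Reidenbach, D.: Inferring descriptive generalisations of formal languages. J. Comput. Syst. Sci. **79**(5), 622–639 (2013)
6. Gelade, W., Martens, W., Neven, F.: Optimizing schema languages for XML: numerical constraints and interleaving. SIAM J. Comput. **38**(5), 2021–2043 (2009)
7. Ghelli, G., Colazzo, D., Sartiani, C.: Efficient inclusion for a class of XML types with interleaving and counting. In: DBPL (2007)
8. Gold, E.M.: Language identification in the limit. Inf. Control **10**(5), 447–474 (1967)
9. de la Higuera, C.: Characteristic sets for polynomial grammatical inference. Mach. Learn. **27**(2), 125–138 (1997)
10. Kilpeläinen, P., Tuhkanen, R.: Regular expressions with numerical occurrence indicators – preliminary results. In: SPLST (2003)
11. Leemans, S.J.J., Fahland, D., van der Aalst, W.M.P.: Discovering block-structured process models from event logs – a constructive approach. In: Petri Nets (2013)
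12. Mousawi, S.M., Zilles, S.: Positive characteristic sets for relational pattern languages. arXiv:2511.12039 (2025)
13. Valdes, J., Tarjan, R.E., Lawler, E.L.: The recognition of series parallel digraphs. SIAM J. Comput. **11**(2), 298–313 (1982)
14. Wakatsuki, M., Tomita, E.: A fast algorithm for checking the inclusion for very simple deterministic pushdown automata. IEICE Trans. Inf. Syst. **E76-D**(10) (1993)
15. Wang, X., Chen, H.: Inferring deterministic regular expression with counting. In: ER 2018. LNCS, vol. 11157, pp. 184–199. Springer (2018)
16. Wang, X., Chen, H.: Learning restricted deterministic regular expressions with counting. In: WISE 2019. LNCS, vol. 11881, pp. 98–114. Springer (2019)
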